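\documentclass[11pt,reqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bJ}{\mathbf J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Average case complexity of the spherical Sherrington--Kirkpatrick model: lower bounds for multi-pass algorithms with subquadratic memory}
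\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the spherical Sherrington--Kirkpatrick model whose couplings form a real $N\times N$ Wigner matrix with entry tails $o(s^{-4})$. An algorithm reads the upper triangle of the matrix repeatedly, in a fixed order, and is limited only by its $S$ bits of memory. We prove that coming within $\eta$ of the ground state energy takes at least $c\eta^{-1/2}$ passes whenever $S+N\le c\eta^8N^2$. A polynomial iteration with $O(N\log N)$ bits attains this rate. It follows that a fixed positive overlap with an extreme eigenvector takes at least $c\,(N^2/(S+N))^{1/16}$ passes. We do not claim that the exponent $1/16$ is optimal. The tail condition is necessary: without it, one pass suffices with probability bounded away from zero along a sequence of dimensions.
\end{abstract}

\section{Introduction}

Mean-field spin glasses provide random optimization problems on which natural dynamics are slow. The simplest of them is the spherical Sherrington--Kirkpatrick (SSK) model \cite{KTJ}. On the unit sphere of $\R^N$, its Hamiltonian is
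\[
H_{\bJ}(X)=X^T\bJ X,
\]
where $\bJ$ is a normalized Wigner matrix. Write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues of $\bJ$ and $v_1,\dots,v_N$ for orthonormal eigenvectors. We maximize $H_{\bJ}$, so the ground state is $v_N$ and its energy is $\lambda_N$. Minimization is covered by passing to $-\bJ$.

Ben Arous, Dembo and Guionnet \cite{BDG} proved that the Langevin dynamics of this model ages at low temperature. Yu \cite{Yu}, whose paper is our starting point, related slow relaxation to the average case complexity of eigenvector algorithms, studied earlier by Kostlan \cite{Kostlan} and by Deift and Trogdon \cite{DT}. For entries with a finite fourth moment, \cite{Yu} places the time at which gradient descent and power iteration first reach a fixed overlap with an extreme eigenvector between the orders $N^{2/3}$ and $N^{2/3}\log N$. It also raises the prospect of more efficient algorithms for Wigner matrices.

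Some acceleration is classical. After $p$ steps, the Lanczos method has an energy error of order $p^{-2}$, up to logarithms \cite{KW}. Lower bounds for accelerated rates go back to Nemirovski and Yudin \cite{NY}. For randomized algorithms that see the matrix through matrix--vector products, they were developed in \cite{SER,BHSW,Chewi,BN,DEM}; see also \cite{CEMMU}, and \cite{Zhang} for low-degree polynomials of random matrices. The hard instances in \cite{SER,BHSW,Chewi,BN,DEM} are rotationally invariant. For general Wigner matrices, exact products are not even a meaningful measure of cost: if the entries are signs, the product with $(1,3,9,\dots)^T$ reveals the whole matrix. Moreover, a real algorithm sees the entries themselves. It can store a preconditioner, update its vectors during a sweep as Gauss--Seidel iteration does, or apply nonlinear operations to the data.

We therefore count passes over the entries and restrict only the memory. Polynomial lower bounds on the number of passes are known for certain graph problems \cite{ACK} and for tensor PCA \cite{DH}. Closer to our question, Arjevani and Shamir \cite{AS} bound the rounds of distributed quadratic optimization under a structural assumption on the iterates, and Kacham and Woodruff \cite{KaW} bound the rounds of algorithms that take general linear measurements. We are not aware of an earlier proof that the accelerated rate is optimal among arbitrary low-memory algorithms, for Gaussian or any other Wigner matrices.

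In Section \ref{sec:energy} we give such a proof, under the tail condition \eqref{eq:tail} below. Theorem \ref{thm:main} shows that an algorithm with $S$ bits needs at least $c\eta^{-1/2}$ passes to reach energy error $\eta$, provided that $S+N\le c\eta^8N^2$. Theorem \ref{thm:upper} matches this with $O(N\log N)$ bits. For example, at accuracy $\eta=N^{-0.01}$, increasing the memory from $O(N\log N)$ to $N^{1.9}$ bits saves at most a constant factor in passes. Corollary \ref{cor:linear} is the corresponding bound for linear systems. Section \ref{sec:hit} deduces a lower bound on the eigenvector hitting time that is polynomial in $N^2/(S+N)$; we do not determine its sharp exponent. Section \ref{sec:heavy} shows that \eqref{eq:tail} cannot be weakened.

The proof divides the entries between two players and shows that, after any short conversation, they know almost equally much about the edge of the spectrum. A player learns nothing by speaking, so their knowledge can grow only slowly. This is in the spirit of round-by-round arguments for pointer chasing \cite{NW}. We use the Bernoulli decomposition of a random variable (see \cite{AGKW}), the area theorem for erasure channels \cite{AKB}, and integration by parts for resolvents \cite{KKP}. Singling out the few directions in which a conversation has biased the input is reminiscent of \cite{GSTW}. The new steps are Lemmas \ref{lem:key} and \ref{lem:compare}.

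\paragraph{Notation:}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The relation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants may depend on the laws of the entries and on the parameter $\rho$ introduced in Section \ref{sec:proof}. ``With high probability'' means with probability tending to one as $N\to\infty$. Shannon entropy $\Ent$ and mutual information $I$ use natural logarithms.

\begin{defn}
A \textbf{normalized Wigner matrix} is a real symmetric matrix $\bJ=(Z_{ij}/\sqrt N)$ with independent centered entries on and above the diagonal. The $Z_{ij}$ with $i<j$ share a law of variance one, and the $Z_{ii}$ share a law of finite variance. Neither law depends on $N$.
\end{defn}

Except in Section \ref{sec:heavy}, we assume that
\begin{equation}\label{eq:tail}
\lim_{s\to\infty}s^4\,\P(|Z_{12}|\ge s)=0.
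\end{equation}
This is the criterion of Lee and Yin \cite{LY} for the Tracy--Widom law. A finite fourth moment implies it.

\begin{defn}\label{def:alg}
Fix an ordering of the entries on and above the diagonal. An \textbf{algorithm with memory $S$} has a state in $\{0,1\}^S$ and free access to a random seed independent of $\bJ$. In each \textbf{pass} it reads these entries once, in the fixed order. After each entry, the new state is an arbitrary measurable function of the old state, that entry, the time and the seed. After pass $k$ it reports a unit vector $X_k$, which is a measurable function of the seed and of the states at the ends of passes $1,\dots,k$.
\end{defn}

\section{Energy of low-memory algorithms in the spherical SK model}\label{sec:energy}

\subsection{Main results}

Let $P_\eta$ be the spectral projection of $\bJ$ onto $[\lambda_N-\eta,\lambda_N]$.

\begin{thm}\label{thm:main}
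Assume \eqref{eq:tail}. For every $\delta>0$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$, $\eta\in(0,1]$ and every ordering of the entries. If
\[
1\le p\le c\,\eta^{-1/2}\qquad\text{and}\qquad S+N\le c\,\eta^8N^2,
\]
then every algorithm with memory $S$ satisfies
\[
\E\max_{k\le p}|P_\eta X_k|\le\delta .
\]
In particular, $\max_{k\le p}H_{\bJ}(X_k)\le\lambda_N-\eta/2$ with probability at least $1-2\delta$.
\end{thm}

The number of passes is sharp up to a constant factor. The method that shows this is classical polynomial filtering.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:tail}. There is $C$ such that, for $1\le p\le N^{1/16}$ and every ordering, some algorithm with memory at most $CN\log N$ satisfies $H_{\bJ}(X_p)\ge\lambda_N-Cp^{-2}$ with high probability.
\end{thm}

For $1\le\kappa\le N^{1/8}$, the matrix $\mathbf A=(2+\kappa^{-1})\,\mathrm{Id}-\bJ$ is positive definite with condition number of order $\kappa$, with high probability. The next result shows that the $\sqrt\kappa$ cost of the conjugate gradient method also cannot be avoided.

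\begin{corollary}\label{cor:linear}
Assume \eqref{eq:tail}, and let $b$ be uniform on $\{\pm1\}^N$ and part of the seed. For every $\delta>0$ there is $c>0$ such that the following holds for large $N$. If $1\le p\le c\sqrt\kappa$ and $S+N\le c\kappa^{-8}N^2$, then any vector $\hat y$ computed in $p$ passes with memory $S$ satisfies
\[
\P\left(|\hat y-\mathbf A^{-1}b|\le\tfrac12|\mathbf A^{-1}b|\right)\le\delta .
\]
\end{corollary}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We use two results from random matrix theory. By \cite[Theorem 1.2]{LY}, under \eqref{eq:tail} the variables $N^{2/3}(\lambda_N-2)$ and $N^{2/3}(\lambda_1+2)$ converge in law. Hence, with high probability,
\begin{equation}\label{eq:edge}
|\lambda_N-2|+|\lambda_1+2|\le N^{-1/2}.
\end{equation}

\begin{lemma}[{\cite[Corollary 3.12 and Remark 3.13]{BvH}}]\label{lem:norm}
Let $W$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and centered. Suppose that $|W_{ij}|\le a_*$ and $\sum_j\E W_{ij}^2\le a^2$ for all $i$. There is a universal constant $C$ such that
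\[
\P(\|W\|\ge Ca+t)\le N\exp\left(-t^2/(Ca_*^2)\right),\qquad t>0.
\]
\end{lemma}

By \eqref{eq:tail}, replacing each off-diagonal $Z_{ij}$ by $Z_{ij}\mathbf 1_{\{|Z_{ij}|\le\sqrt N\}}$ leaves $\bJ$ unchanged with high probability. We make this replacement for the rest of Section \ref{sec:energy}. Integration of the tail gives
\begin{equation}\label{eq:moments}
|\E Z_{12}|\lesssim N^{-3/2},\qquad |\E Z_{12}^2-1|\lesssim N^{-1},\qquad \E Z_{12}^4\lesssim\log N.
\end{equation}
For $0<\eta\le1$, put
\[
z=2+i\eta,\qquad m=\int_{-2}^2\frac{\sqrt{4-\lambda^2}}{2\pi(z-\lambda)}\,d\lambda .
\]
Then $m+1/m=z$, $|m|\le1$ and $-\im m\asymp\sqrt\eta$. A crude form of the local semicircle law is enough for us.

\begin{lemma}\label{lem:local}
Let $N^{-1/6}\le\eta\le1$ and $G=(z-\bJ)^{-1}$. Set $g=N^{-1}\tr G$ and $\theta=N^{-1}\sum_i|G_{ii}-m|$. Then
\[
\E|g-m|^2\lesssim\frac{\log N}{N\eta^4},\qquad \E\theta^2\lesssim\frac{\log N}{N\eta^6}.
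\]
\end{lemma}

\begin{proof}
Let $G^{(i)}$ be the resolvent of the minor without row and column $i$, and let $h_i$ be the removed column without its diagonal entry. Schur's formula gives $1/G_{ii}=z-g-\xi_i$, where $\xi_i=J_{ii}+h_i^TG^{(i)}h_i-g$. We have $|\tr G^{(i)}-\tr G|\le1/\eta$ and $\|G^{(i)}\|_F^2=|\im\tr G^{(i)}|/\eta$. The variance formula for a quadratic form in independent variables, together with \eqref{eq:moments}, therefore yields
\[
\E|\xi_i|^2\lesssim\frac{(1+\E|g|)\log N}{N\eta}.
\]
Averaging the identities $1=(z-g-\xi_i)G_{ii}$ gives $(g-m)(g-1/m)=-N^{-1}\sum_i\xi_iG_{ii}$. Since $\im g<0$, $\im(1/m)\gtrsim\sqrt\eta$ and $|G_{ii}|\le1/\eta$, we obtain
\[
|g-m|\lesssim\eta^{-3/2}N^{-1}\sum_i|\xi_i|.
\]
As $N\eta^4\ge N^{1/3}$, the last two displays imply $\E|g|\lesssim1$, and then the first claim. The second follows from $G_{ii}-m=mG_{ii}(g-m+\xi_i)$.
\end{proof}

In the rest of this subsection, $N^{-1/8}\le\eta\le1$ and $Q_\eta$ is the spectral projection of $\bJ$ onto $[2-2\eta,2+2\eta]$. On the event \eqref{eq:edge}, we have $P_\eta\preceq Q_\eta$.

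\paragraph{Reduction to signs.}
For an off-diagonal position $b=\{i,j\}$, let $E_b=e_ie_j^T+e_je_i^T$. Take independent copies $Z_b',Z_b''$ of $Z_{12}$ and a large constant $R$. If $|Z_b'-Z_b''|\le2R$, set
\[
\bar J_b=\frac{Z_b'+Z_b''}{2\sqrt N},\qquad w_b=\frac{Z_b'-Z_b''}{2\sqrt N}.
\]
Otherwise set $\bar J_b=Z_b'/\sqrt N$ and $w_b=0$. Put the diagonal of $\bJ$ into $\bar J$. Since $Z_b'$ and $Z_b''$ are exchangeable, we may realize the matrix as
\[
\bJ=\bar J+\sum_bw_b\si_bE_b,
\]
where the $\si_b$ are independent uniform signs, independent of $\bar J$ and $w$. We have $|w_b|\le R/\sqrt N$, and we choose $R$ so that $N\E w_b^2\ge1/4$ for large $N$. Let $\cP$ consist of $\bar J$, the weights $w$ and the seed. We regard $\cP$ as public, so that only the signs are unknown.

\paragraph{The bias created by an observation.}
Fix a set $A$ of off-diagonal positions and a constant $\rho>0$. Define diagonal matrices $D=D^A$ and $\Lambda$ by
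\[
D_{ii}=\sum_{j:\{i,j\}\in A}w_{ij}^2,\qquad
\Lambda_{ii}=\frac{\sqrt\eta\,\mathbf 1_{\{D_{ii}\ge\rho\}}}{\eta+|\im m|D_{ii}}.
\]
They depend only on $\cP$, and $\|\Lambda\|\lesssim1$. An \emph{observation} is a random variable $\cG$ that determines $\cP$ and the signs outside $A$. It may carry any further information about $\si_A=(\si_b)_{b\in A}$.

To measure this information, we erase a few signs. Independently of $\cP$, $\si$ and all observations, choose $s$ uniformly in $[1-\eta^2,1]$. Form a set $\mathcal E\subset A$ by retaining each position independently with probability $s$. Put
\[
k_b=\E\left[\si_b\,\middle|\,\cG,s,\mathcal E,\si_{\mathcal E\setminus\{b\}}\right],\qquad
K=\sum_{b\in\mathcal E}w_bk_bE_b,
\]
and
\[
F(\cG)=\Lambda\,\E_{s,\mathcal E}\left[K^2+\diag(K^2)\right]\Lambda .
\]
The last expectation is over $s$ and $\mathcal E$ only. Thus $F(\cG)$ is a positive semidefinite matrix that depends on $\cG$ and $\si_A$. One should think of $u^TF(\cG)u$ as measuring how much $\cG$ reveals about the action of the unknown couplings on $u$. The first lemma says that a short observation affects few directions.

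\begin{lemma}\label{lem:area}
Let $\cG,\cG'$ be observations such that $\cG'$ determines $\cG$. Let $u$ be a function of $\cG'$ with $|u|\le1$. Then
\[
\E\tr F(\cG)\lesssim\frac{I(\si_A;\cG)}{N\eta^2},\qquad
\E\,u^TF(\cG')u\le2\E\,u^TF(\cG)u+C\,\frac{I(\si_A;\cG'\mid\cG)}{N\eta^2}.
\]
\end{lemma}

\begin{proof}
Use primes for the objects built from $\cG'$. For a fixed retention probability $s$, let $f(s)$ be the average over $\mathcal E$ of $I(\si_{\mathcal E};\cG'\mid\cG)$. This is a polynomial in $s$, and on $[0,1]$ it lies between $0$ and $I(\si_A;\cG'\mid\cG)$. Differentiating the product measure, and then using the chain rule and Pinsker's inequality, we get
\[
\frac{df}{ds}=\sum_{b\in A}\E_{\mathcal E}\,I(\si_b;\cG'\mid\cG,\si_{\mathcal E\setminus\{b\}})
\ge\frac12\sum_{b\in A}\E\left[(k_b'-k_b)^2\,\middle|\,s\right].
\]
Averaging over $s\in[1-\eta^2,1]$ gives
\begin{equation}\label{eq:area}
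\E\|K'-K\|_F^2\le\frac{4R^2}{N\eta^2}\,I(\si_A;\cG'\mid\cG).
\end{equation}
For a fixed vector $\phi$, the map $K\mapsto\phi^T(K^2+\diag(K^2))\phi$ is the square of a seminorm on symmetric matrices, and it is at most $2\|K\|_F^2|\phi|^2$. Taking $\phi=\Lambda u$ proves the second claim. For the first, use \eqref{eq:area} to compare $\cG$ with the observation $(\cP,\si_{A^c})$, whose matrix $K$ is zero.
\end{proof}

The second lemma says that an unaffected direction has little mass near the spectral edge, however it was chosen.

\begin{lemma}\label{lem:key}
Let $\cG$ be an observation. Let $u$ be a function of $\cG$ such that $|u|\le1$, and $u_i=0$ whenever $D_{ii}<\rho$. Then
\begin{equation}\label{eq:key}
\E|Q_\eta u|^2\lesssim\sqrt\eta+\eta^{-1}\,\E\,u^TF(\cG)u.
\end{equation}
In particular,
\begin{equation}\label{eq:fewbits}
\E|Q_\eta u|^2\lesssim\sqrt\eta+\frac{I(\si_A;\cG)}{N\eta^3}.
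\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: resampling.} Obtain $M$ from $\bJ$ by replacing the signs in $A\setminus\mathcal E$ with new independent signs. Then $M$ has the same law as $\bJ$. In this proof, $G=(z-M)^{-1}$.

Given $\cP$ and $s$, the entries of $\bJ-M$ above the diagonal are independent and centered. They are bounded by $2R/\sqrt N$ and have variance at most $2R^2\eta^2/N$. By Lemma \ref{lem:norm}, $\|\bJ-M\|\lesssim\eta$ outside an event of probability $Ne^{-N\eta^2/C}$. Since $|Q_\eta u|\le(3\eta+\|\bJ-M\|)|Gu|$, we have
\begin{equation}\label{eq:QG}
\E|Q_\eta u|^2\lesssim\eta^2\,\E|Gu|^2+\sqrt\eta .
\end{equation}

\emph{Step 2: integration by parts.} Set
\[
V=\sum_{b\in\mathcal E}w_b\si_bE_b,\qquad \phi=\Lambda u,\qquad
a=\big(z-(M-V)-mD\big)\phi,\qquad r=G\bar a.
\]
The vectors $\phi$ and $a$ are determined by $\cG$, $\mathcal E$ and the new signs. The definition of $\Lambda$ gives $\im a=\sqrt\eta\,u$. As $G^*G$ is real and symmetric,
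\begin{equation}\label{eq:rGu}
|r|^2=|G\re a|^2+|G\im a|^2\ge\eta|Gu|^2.
\end{equation}

Condition on $\cG$, $s$, $\mathcal E$ and the new signs. For $b\in\mathcal E$, condition also on $\si_{\mathcal E\setminus\{b\}}$. Then $r$ is a function of $\si_b$ alone, and $\si_b$ has mean $k_b$. Hence the conditional mean of $(\si_b-k_b)r$ is
\[
(1-k_b^2)\,\frac{r|_{\si_b=1}-r|_{\si_b=-1}}2=(1-k_b^2)\,w_bG^bE_br.
\]
Here $G^b$ is the resolvent with $\si_b$ flipped, and the equality is the resolvent identity, valid for either value of $\si_b$. Summing over $b$, we obtain the exact formula
\[
\E\,\phi^TVr=\E\,\phi^T(K+\Xi)r,\qquad
\Xi=\sum_{b\in\mathcal E}w_b^2(1-k_b^2)E_bG^bE_b .
\]
Now $\phi^T\bar a=\phi^T(z-M)r=a^Tr+m\phi^TDr-\phi^TVr$. With $\zeta=(K+\Xi-mD)\phi$, it follows that
\[
\E\,a^TG\bar a=\E\,\phi^T\bar a+\E\,\zeta^Tr.
\]
The imaginary part of the left side is $-\eta\E|r|^2$, while $|\im\phi^T\bar a|\lesssim\sqrt\eta$. Using $|\zeta^Tr|\le\eta|r|^2/2+|\zeta|^2/(2\eta)$ and \eqref{eq:rGu}, we conclude that
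\begin{equation}\label{eq:Gu}
\eta^2\,\E|Gu|^2\le\eta\,\E|r|^2\lesssim\sqrt\eta+\eta^{-1}\E|\zeta|^2.
\end{equation}

\emph{Step 3: the error term.} The resolvent identity gives $\|G^b-G\|\lesssim N^{-1/2}\eta^{-2}$. The off-diagonal entries of $\Xi$ are at most $R^2|G^b_{ij}|/N$ in absolute value, and $\|G\|_F^2\le N\eta^{-2}$. So the off-diagonal part of $\Xi$ has squared Frobenius norm $O(N^{-1}\eta^{-4})$. On the diagonal,
\[
|\Xi_{ii}-mD_{ii}|\lesssim\theta+N^{-1/2}\eta^{-2}+(K^2)_{ii}+\sum_{j:\{i,j\}\in A\setminus\mathcal E}w_{ij}^2,
\]
where $\theta$ is the quantity in Lemma \ref{lem:local}, computed for $M$. We have $(K^2)_{ii}\le R^2$. Given $\cG$, the last sum has second moment $O(\eta^4+N^{-1})$. Therefore
\[
\E|\zeta|^2\lesssim\E\,\phi^T\big(K^2+\diag(K^2)\big)\phi+\frac{\log N}{N\eta^6}+\eta^4
\lesssim\E\,u^TF(\cG)u+\eta^{3/2},
\]
because $\eta\ge N^{-1/8}$. With \eqref{eq:QG} and \eqref{eq:Gu}, this proves \eqref{eq:key}. Finally, $u^TFu\le\tr F$, so Lemma \ref{lem:area} gives \eqref{eq:fewbits}.
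\end{proof}

\paragraph{Two players.}
Partition the off-diagonal positions into sets $A$ and $B$. Alice knows $(\cP,\si_A)$ and Bob knows $(\cP,\si_B)$. They exchange $T$ messages, whose senders and lengths are fixed in advance. Each message is a function of the sender's data and the earlier messages. Write $\Pi_t$ for the first $t$ messages. Given $\cP$, the signs that produce a particular value of $\Pi_t$ form a product set. Consequently,
\begin{equation}\label{eq:rect}
\si_A\text{ and }\si_B\text{ are independent given }(\cP,\Pi_t).
\end{equation}
We assume that the total number of bits is at most
\begin{equation}\label{eq:budget}
c_1\eta^7N^2/\log(3/\eta),
\end{equation}
where $c_1>0$ is a small constant. Put
\[
U=\{i:\min(D^A_{ii},D^B_{ii})<\rho\},\qquad d=N\eta^{7/2}.
\]

Fix a target vector $v=v(\cP,\si)$ in the range of $Q_\eta$, with $|v|\le1$. An \emph{estimate} is a vector $y=y(\cP,\si)$ that vanishes on $U$ and satisfies $|y|\le1$. Its score is
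\[
\Psi(y)=2\E\,y\cdot v-\E|y|^2 .
\]
Define
\[
\Phi_A(t)=\sup\left\{\Psi(y):\ y\text{ is an estimate and }\Ent(y\mid\cP,\Pi_t,\si_A)\le d\right\},
\]
and define $\Phi_B(t)$ in the same way. Thus $\Phi_A(t)$ is the best score Alice can reach with advice of entropy $d$ from someone who knows the whole matrix. The advice is what makes the following comparison possible.

\begin{lemma}\label{lem:compare}
If $c_1$ is small enough, then $|\Phi_A(t)-\Phi_B(t)|\lesssim\sqrt\eta$ for all $t\le T$.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_t$, and let $y$ be an estimate with $\Ent(y\mid\cP,\Pi,\si_B)\le d$. By symmetry, it is enough to construct an estimate for Alice whose score is at least $\Psi(y)-C\sqrt\eta$.

\emph{Step 1: Alice's advice.} Let $\cG=(\cP,\Pi,\si_B)$ and $F=F(\cG)$. By \eqref{eq:rect}, the conditional means $k_b$ do not depend on $\si_B$. So $F$ is a function of $(\cP,\Pi,\si_A)$, and Alice knows it.

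Let $\tau=\eta^{3/2}$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $F$ that exceed $\tau$, and let $W$ be the projection onto the span of their eigenvectors. The vector $F^{1/2}Wy$ lies in an ellipsoid with semi-axes $\sqrt{\mu_j}$. By comparison of volumes, this ellipsoid can be partitioned into at most $\prod_j3\sqrt{\mu_j}/(\eta\sqrt\tau)$ cells of diameter at most $2\eta\sqrt\tau$. Choose the partition as a measurable function of $F$, and let $O$ be the cell containing $F^{1/2}Wy$. Then
\[
\Ent(O\mid\cP,\Pi,\si_A)\le\E\sum_{j\le n}\Big(\log\frac3\eta+\frac{\mu_j}\tau\Big)
\lesssim\log\frac3\eta\cdot\frac{\E\tr F}{\tau}\lesssim c_1d.
\]
The last step uses Lemma \ref{lem:area}, the bound $I(\si_A;\cG)\le\Ent(\Pi)$ and \eqref{eq:budget}. Choose $c_1$ so that this entropy is at most $d$. Then
\[
\bar y=\E[y\mid\cP,\Pi,\si_A,O]
\]
is one of the estimates allowed in $\Phi_A(t)$.

\emph{Step 2: a second copy of $y$.} Using new randomness, sample $y'$ from the conditional law of $y$ given $(\cP,\Pi,\si_A,O)$. Put $h=y-y'$ and $\Delta^2=\E|y|^2-\E|\bar y|^2$. Then
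\begin{equation}\label{eq:score}
\E|h|^2=2\Delta^2,\qquad \Psi(y)-\Psi(\bar y)=2\E\,h\cdot v-\Delta^2.
\end{equation}
The vectors $y$ and $y'$ give the same cell, so $h^TFh\le\tau|h|^2+4\eta^2\tau$. Let $u=h/|h|$ if $|h|\ge\eta$, and let $u=0$ otherwise. It follows that
\begin{equation}\label{eq:light}
u^TFu\le5\tau.
\end{equation}

\emph{Step 3: the two copies reveal little.} In this step, all information is conditional on $(\cP,\Pi)$. By \eqref{eq:rect} and the choice of $y$,
\[
I(\si_A;y)\le I(\si_A;y,\si_B)=I(\si_A;y\mid\si_B)\le d.
\]
The vector $y'$ depends on $\si$ only through $(\si_A,O)$, and $(\si_A,O,y')$ has the same law as $(\si_A,O,y)$. Hence
\[
I(\si;y')=I(\si_A,O;y)\le I(\si_A;y)+\Ent(O\mid\si_A)\le2d.
\]
Since $y$ is a function of $\si$, the chain rule gives
\[
I(\si_A;y,y'\mid\si_B)\le I(\si_A;y\mid\si_B)+I(\si;y')\le3d.
\]

\emph{Step 4: conclusion.} The vector $u$ vanishes on $U$ and is a function of the observation $\cG'=(\cG,y,y')$. Lemma \ref{lem:area}, \eqref{eq:light} and Step 3 show that
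\[
\E\,u^TF(\cG')u\le10\tau+\frac{Cd}{N\eta^2}\lesssim\eta^{3/2}.
\]
So $\E|Q_\eta u|^2\lesssim\sqrt\eta$ by Lemma \ref{lem:key}. As $|h\cdot v|\le\eta+|h|\,|Q_\eta u|$, we deduce from \eqref{eq:score} and the Cauchy--Schwarz inequality that
\[
\Psi(y)-\Psi(\bar y)\le2\eta+C\eta^{1/4}\Delta-\Delta^2\lesssim\sqrt\eta.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:protocol}
Suppose that $T$ messages are exchanged within the budget \eqref{eq:budget}. Then every estimate $X$ with $\Ent(X\mid\cP,\Pi_T)\le d$ satisfies
\[
\left(\E|Q_\eta X|\right)^2\lesssim(T+1)\sqrt\eta .
\]
\end{prop}

\begin{proof}
Take $v=Q_\eta X/|Q_\eta X|$, with the convention $0/0=0$. If $y$ is allowed in $\Phi_B(0)$, apply \eqref{eq:fewbits} to $u=y/|y|$ and $\cG=(\cP,\si_B,y)$. This gives $\Psi(y)\le\E|Q_\eta u|^2\lesssim\sqrt\eta$. The same bound holds for $\Phi_A(0)$.

If Alice sends message $t+1$, then it is a function of $(\cP,\Pi_t,\si_A)$, so $\Phi_A(t+1)=\Phi_A(t)$. Lemma \ref{lem:compare} then gives $\Phi_B(t+1)\le\Phi_A(t)+C\sqrt\eta$. The case of Bob is symmetric. Thus each message increases $\max(\Phi_A,\Phi_B)$ by at most $C\sqrt\eta$.

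Finally, let $\alpha=\E|Q_\eta X|$. The estimate $\alpha X$ is allowed in $\Phi_A(T)$, and its score is at least $\alpha^2$.
\end{proof}

It remains to divide an arbitrary ordering between the players so that $U$ is small. We say that the position $\{i,j\}$ lies in row $i$ and in row $j$.

\begin{lemma}\label{lem:split}
Let $0<\gamma<1/8$ and $L=\lceil4\gamma^{-6}\rceil$, and let $N$ be large. Any ordering can be cut into $L$ consecutive segments, each assigned to one player, so that all but $7\gamma N$ rows contain at least $\gamma N/4$ off-diagonal positions of each player.
\end{lemma}

\begin{proof}
Cut the ordering into $L$ segments of length at most $N^2/L$. Call a segment heavy for a row if it contains at least $\gamma^2N$ off-diagonal positions of that row, and light otherwise. Each segment is heavy for at most $2N/(L\gamma^2)$ rows. So at most $4N^2/(L\gamma^4)\le\gamma^2N^2$ ordered pairs $(i,j)$ have their position in a segment that is heavy for both $i$ and $j$.

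Let $n_i$ count the off-diagonal positions of row $i$ in segments that are light for $i$. Let $n$ be the number of rows with $n_i<\gamma N$. Counting ordered pairs of such rows gives $n(n-1)\le2\gamma Nn+\gamma^2N^2$, and hence $n\le3\gamma N$.

Now assign the segments by fair coin tosses. If $n_i\ge\gamma N$, then Alice's share of these $n_i$ positions has mean $n_i/2$ and variance at most $\gamma^2Nn_i/4$. It falls outside $[n_i/4,3n_i/4]$ with probability at most $4\gamma$. For some assignment, this happens in at most $4\gamma N$ rows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We choose small constants $\eta_0$, $\gamma$ and $c$, in this order. The hypotheses imply $N^{-1/8}\le\eta\le c^2\le\eta_0$.

Divide the positions as in Lemma \ref{lem:split}, and take $\rho=\gamma/32$. Since $N\E w_b^2\ge1/4$, Hoeffding's inequality gives $\E|U|\le8\gamma N$ for large $N$. The players simulate the algorithm by announcing its state at the end of each segment. This uses $T=Lp$ messages and $LpS\le Lc^2\eta^{15/2}N^2$ bits, which is within \eqref{eq:budget} for small $c$.

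Let $X$ be the first of $X_1,\dots,X_p$ that maximizes $|Q_\eta X_k|$. Write $X=X'+X''$, where $X'$ vanishes on $U$ and $X''$ is supported on $U$. We have $\Ent(X'\mid\cP,\Pi_T)\le\log p\le d$. Proposition \ref{prop:protocol} gives
\begin{equation}\label{eq:outside}
\E|Q_\eta X'|\le C_\gamma\sqrt c .
\end{equation}

For $X''$, take an $\eta_0$-net of the unit ball of $\R^U$ with at most $(3/\eta_0)^{|U|}$ points. Let $u$ be a point of the net closest to $X''$. Then $\Ent(u\mid\cP)\le8\gamma N\log(3/\eta_0)$. We apply \eqref{eq:fewbits} at scale $\eta_0$, now with $A$ equal to the set of all off-diagonal positions, $\rho=1/8$ and $\cG=(\cP,u)$. With high probability all the corresponding $D_{ii}$ exceed $1/8$; on the complementary event we replace $u$ by zero. Since $Q_\eta\preceq Q_{\eta_0}$, we obtain
\begin{equation}\label{eq:inside}
\E|Q_\eta X''|\le\eta_0+C\left(\sqrt{\eta_0}+\gamma\eta_0^{-3}\log(3/\eta_0)\right)^{1/2}+o(1),
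\end{equation}
where $C$ does not depend on $\gamma$.

Choose $\eta_0$ and then $\gamma$ so that \eqref{eq:inside} is at most $\delta/3$ for large $N$. Then choose $c$ so that \eqref{eq:outside} is at most $\delta/3$. The truncation and the failure of \eqref{eq:edge} contribute $o(1)$, uniformly in the algorithm. This proves the first assertion. The second follows from Markov's inequality and the bound $\lambda_N-H_{\bJ}(X_k)\ge\eta(1-|P_\eta X_k|^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\eta=\eta(N)\in[N^{-1/6},1]$. Lemma \ref{lem:local} shows that $|g-m|/\sqrt\eta\to0$ in probability. Hence, with high probability,
\begin{equation}\label{eq:count}
\sum_{i=1}^N\frac1{(2-\lambda_i)^2+\eta^2}\asymp N\eta^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $n=\lfloor p/2\rfloor+1$ and $\eta=n^{-2}$. Write $\mathsf T_k$ for the Chebyshev polynomials of the first kind, and set
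\[
q(\lambda)=\left(\frac{2\,(1-\mathsf T_n(\lambda/2))}{n^2(2-\lambda)}\right)^2 .
\]
This is the square of the Fej\'er kernel, normalized so that $q(2)=1$. Its degree is at most $p$. For $|\lambda|\le2+N^{-1/2}$, we have $q(\lambda)\lesssim(1+|2-\lambda|/\eta)^{-2}$, and $q(\lambda)\gtrsim1$ if also $|2-\lambda|\le\eta$.

Apply \eqref{eq:count} at the scales $\eta$ and $\eta/a$, for a large constant $a$. The second sum has order $N\sqrt{a/\eta}$. By the first, eigenvalues with $|2-\lambda_i|>\eta$ contribute only $O(N\eta^{-1/2})$ to it. So at least $N\eta^{3/2}/C$ eigenvalues lie within $\eta$ of $2$. With \eqref{eq:edge} and \eqref{eq:count}, this gives, with high probability,
\[
\tr q(\bJ)^2\gtrsim N\eta^{3/2},\qquad \tr\big((\lambda_N-\bJ)q(\bJ)^2\big)\lesssim N\eta^{5/2}.
\]
Let $b$ be a uniform sign vector and $y=q(\bJ)b$. Given $\bJ$, these traces are the means of $|y|^2$ and $y^T(\lambda_N-\bJ)y$. Both variances are $O(N)$, and $\sqrt N=o(N\eta^{5/2})$. Therefore $H_{\bJ}(y/|y|)\ge\lambda_N-C\eta$ with high probability.

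The vector $y$ is a convex combination of the vectors $\mathsf T_k(\bJ/2)b$ with $k\le p$. The three-term recurrence produces one of them in each pass, storing a bounded number of vectors. Round every update to a multiple of $N^{-10}$. On the event \eqref{eq:edge}, all stored numbers are polynomially bounded. Rounding errors propagate through Chebyshev polynomials of the second kind in $\bJ/2$, whose norms are $O(p)$. The total error is $O(p^2N^{-8})$, so $O(N\log N)$ bits suffice.
\end{proof}

\subsection{Proof of Corollary \ref{cor:linear}}

\begin{proof}
The hypotheses imply $c^{-2}\le\kappa\le N^{1/8}$. Let $y=\mathbf A^{-1}b$ and $\eta=a/\kappa$, where $a=a(\delta)$ is large and $c$ is chosen after $a$. By \eqref{eq:edge} and \eqref{eq:count}, with high probability,
\[
\tr\mathbf A^{-2}\gtrsim N\sqrt\kappa,\qquad \tr\mathbf A^{-4}\lesssim N\kappa^4,\qquad
\tr\big((1-P_\eta)\mathbf A^{-2}\big)\lesssim N\sqrt{\kappa/a}.
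\]
The first two bounds and Chebyshev's inequality give $|y|^2\gtrsim N\sqrt\kappa$ with high probability. By the third and Markov's inequality, $|(1-P_\eta)y|\le|y|/4$ with probability at least $1-\delta/2$, if $a$ is large enough.

On this event, $|\hat y-y|\le|y|/2$ implies $|P_\eta\hat y|\ge|y|/4\ge|\hat y|/6$. Apply Theorem \ref{thm:main} to $X_p=\hat y/|\hat y|$, with $\delta/12$ in place of $\delta$. For small $c$, it shows that $|P_\eta X_p|\ge1/6$ has probability at most $\delta/2$.
\end{proof}

\section{Extreme eigenvectors: hitting time analysis}\label{sec:hit}

We now return to the hitting time studied in \cite{Yu}, for a general algorithm in the sense of Definition \ref{def:alg}. Fix $\ep\in(0,1)$ and let
\[
T_\ep=\inf\{k\ge1:\ |X_k\cdot v_N|\ge\ep\}.
\]
The algorithm need not recognize that this time has arrived.

\begin{thm}\label{thm:hit}
Assume \eqref{eq:tail}. For all $\ep,\delta\in(0,1)$ there is $c>0$ such that, for large $N$, every ordering and every algorithm with memory $S$ satisfy
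\[
\P\left(T_\ep>c\Big(\frac{N^2}{S+N}\Big)^{1/16}\right)\ge1-\delta .
\]
The same holds with $v_1$ in place of $v_N$.
\end{thm}

\begin{proof}
Let $c_0\le1$ be the constant of Theorem \ref{thm:main} for the tolerance $\ep\delta$. Set
\[
\eta=\Big(\frac{S+N}{c_0N^2}\Big)^{1/8},\qquad p=\lfloor c_0\eta^{-1/2}\rfloor,\qquad c=c_0^{17/16}.
\]
We must show that $\P(T_\ep\le p)\le\delta$. This is trivial if $p=0$. Otherwise $\eta\le1$, and Theorem \ref{thm:main} applies. Since $|X_k\cdot v_N|\le|P_\eta X_k|$, Markov's inequality gives the claim. For $v_1$, apply the result to $-\bJ$.
\end{proof}

\begin{remark}
In particular, an algorithm that succeeds with fixed positive probability in $N^{o(1)}$ passes needs $N^{2-o(1)}$ bits. With $N^{1+o(1)}$ bits, the theorem gives $N^{1/16-o(1)}$ passes. Since the top spectral gap has order $N^{-2/3}$, the standard analysis of the Lanczos method gives $O(N^{1/3}\log N)$ steps in exact arithmetic. We expect $1/3$ to be the true exponent, but our proof does not reach it. The loss comes from the range of $\eta$ allowed in Theorem \ref{thm:main}.
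\end{remark}

\section{Heavy tails: necessity of the Lee--Yin condition}\label{sec:heavy}

When \eqref{eq:tail} fails, a single large coupling can determine the ground state. Large entries are also what destroys the Tracy--Widom law in \cite{LY}.

\begin{thm}\label{thm:heavy}
Suppose that \eqref{eq:tail} fails, and let $\ep\in(0,1)$. For any orderings of the entries, there are algorithms with memory $O(\log N)$ such that $\limsup_{N\to\infty}\P(T_\ep=1)>0$.
\end{thm}

\begin{proof}
Write $\pi(s)=\P(|Z_{12}|\ge s)$. There is $c_0>0$ such that $s_0^4\pi(s_0)\ge c_0$ for a sequence $s_0\to\infty$. Let $s$ maximize the upper semicontinuous function $t^5\pi(t)$ on $[0,s_0]$. Then $s^5\pi(s)\ge c_0s_0$. Consequently $s\to\infty$, and
\begin{equation}\label{eq:record}
s^4\pi(s)\ge c_0,\qquad \pi(s/t)\le t^5\pi(s)\quad\text{for }t\ge1.
\end{equation}
Fix a large $a\ge c_0^{-1/2}$, and take $N=\lfloor(a^6\pi(s))^{-1/2}\rfloor$. Then $N^2\pi(s)\to a^{-6}$ and $s\ge a\sqrt N$.

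Consider the event that one off-diagonal position $b=\{i,j\}$ has $|Z_b|\ge s$, while all other off-diagonal entries are smaller than $s/a$ in absolute value. By \eqref{eq:record}, for large $N$ its probability is at least
\[
\binom N2\pi(s)\Big(1-\binom N2a^5\pi(s)\Big)\ge\frac{a^{-6}}5 .
\]

We bound the rest of $\sqrt N\bJ$ in three parts.
\begin{enumerate}
\item The diagonal has norm at most $\sqrt N$ with high probability, since its entries have finite variance.
\item Consider the off-diagonal entries with absolute value in $[s/\log N,s/a)$. With high probability no row contains two of them, because $N^3(\pi(s)\log^5N)^2\to0$. They then form a matrix of norm at most $s/a$.
\item Consider the off-diagonal entries with absolute value below $s/\log N$. By the Cauchy--Schwarz inequality, the truncated mean is at most $\pi(s/\log N)^{1/2}\le(\log N)^{5/2}/N$ in absolute value. By Lemma \ref{lem:norm}, these entries form a matrix of norm $O(\sqrt N+s/\sqrt{\log N})$ with high probability.
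\end{enumerate}
Thus, with probability at least $a^{-6}/6$, we have $\|\sqrt N\bJ-Z_bE_b\|\le Cs/a$, where $C$ does not depend on $a$.

The top eigenvector of $Z_bE_b$ is $X=(e_i+\operatorname{sign}(Z_b)e_j)/\sqrt2$, and its spectral gap is $|Z_b|\ge s$. The Davis--Kahan inequality gives $|X\cdot v_N|\ge\ep$ for large $a$. The algorithm stores the position and sign of the first off-diagonal entry with $|Z_b|\ge s$, and reports $X$.
\end{proof}

Theorems \ref{thm:hit} and \ref{thm:heavy} together identify the Wigner matrices for which a bounded number of passes is never enough.

\begin{corollary}
Let $\bJ$ be a normalized Wigner matrix and $\ep\in(0,1)$. Condition \eqref{eq:tail} holds if and only if $T_\ep\to\infty$ in probability for every sequence of algorithms with memory $o(N^2)$.
\end{corollary}

\end{document}
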